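# Bounded training freezes at finite signal speed in residual networks with a trainable skip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holanda and Cunha describe the pipelined training of residual networks by field equations in depth and training time, and show that interpolating minima are linearly stable when the signals are fast enough. We study the long-time behavior of the nonlinear equations, for gradient descent without momentum or weight decay and for blocks with a trainable linear term. Our main theorem assumes fixed inputs and analytic blocks, costs and targets. It holds for any width, any number of samples and every finite signal speed: a solution whose weights remain bounded has zero long-time mean-square velocity. There are therefore no limit cycles. For the squared error and a fully trainable linear term, an arbitrarily small oscillation of the label of one nonzero input excludes bounded solutions altogether, however fast the signals are. The cause is a balance law for a rescaling charge that synchronous gradient flow conserves. For linearly independent inputs we obtain quantitative versions without analyticity. We also treat the discrete pipeline for a linear network with $N$ layers, one sample and a slowly oscillating label. Unless the learning rate $\eta$ is $O(5^{-N/2})$, it cannot keep the weights bounded, the error small and the kernel below $1/(11\eta)$.

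## I. Introduction

A pipeline updates its layers while signals are still in transit. The error that returns to a layer thus meets weights and activations other than those that produced it. Holanda and Cunha [1] take the continuum limit of such a pipeline and obtain a field theory in which activations and errors cross the network at a speed $c$. They prove that an interpolating minimum is linearly stable when the round trip, measured in the fastest relaxation time of the output, is below $\pi/2$. Among their open questions is the fate of the symmetries that act along depth.

Related thresholds come from linearized or quadratic models of delayed training [2, 3, 4]. Weight stashing [5] removes the mismatch between the two passes, and convergence with stashing is studied in Ref. [6]. Without stashing, experiments find the mismatch harmless for short delays and damaging for long ones [4]. Pehle and Slotine [7] derive an energy balance for a different wave system, which gives contraction for linear-quadratic problems. In other gradient systems, long delays create sustained oscillations [8].

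A second line of work concerns symmetry. Gradient flow conserves the charges of rescaling symmetries [9], and finite steps break this conservation [10]. In synchronous training, noise moves the weights along the minima [11, 12], toward an equilibrium that balances the layers [13].

We ask whether the field equations of Ref. [1] can sustain learning. A learner whose data keep changing must keep moving its weights, and must keep them bounded. The linear bound suggests that this is possible for large $c$. For the networks and data considered here, it is impossible at every finite $c$.

Our results are for gradient descent on blocks with a trainable linear term.

(i) The rescaling charge at each depth obeys an exact balance law. Its source is present for every causal pairing of Ref. [1] (Sec. II).

(ii) For fixed inputs and analytic blocks, costs and targets, every bounded solution freezes in the mean (Theorem 1). No smallness, convexity or overparametrization is assumed. For the squared error and a fully trainable linear term, one moving label then excludes bounded solutions (Corollary 1).

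(iii) For a fully trainable linear term and linearly independent inputs, a bounded solution with a constant target has vanishing output error. For the squared error, a periodic perturbation of size $\varepsilon$ expels the weights from any ball within a time $O(\varepsilon^{-2})$. For moving inputs we obtain a weaker bound (Theorem 2).

(iv) At finite depth, the same law makes the mean-square gradient grow geometrically toward the output. For linear networks with one sample, this gives an exponentially small bound on the learning rate (Theorem 3).

The charge is a continuum version of those in Refs. [9, 10]. Two ideas in the proof of Theorem 1 are borrowed: the analyticity of bounded solutions of delay equations [14], and a uniqueness argument of the type used by Yudovich [15]. The new step is to identify the source of the charge with an autocorrelation of the updates at smaller depths. This lets the freezing be propagated from the input to the output.

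Section II derives the balance law, Sec. III proves the main theorem, Sec. IV gives rates and Sec. V treats finite depth. Section VI concludes, and Appendix A proves the analyticity estimate.

## II. The rescaling charge at finite signal speed

### A. Field equations

The depth is $\tau\in[0,D]$, and a dot denotes $\partial_t$. The activations $h=(h_1,\dots,h_n)$ and the errors $\delta$ collect $n$ samples in $\mathbb R^d$. The block $f$ acts on each sample, and scalar products sum over samples. With $B=\partial f/\partial W$ and $J=\partial f/\partial h$, the equations are

$$
\begin{aligned}
&\dot W=-B^T\delta,\\
&(\partial_\tau+\alpha\partial_t)h=f(W,h), && h(0,t)=x,\\
&(-\partial_\tau+\beta\partial_t)\delta=J^T\delta, && \delta(D,t)=e(t):=\nabla_h\ell\big(h(D,t),y(t)\big).
\end{aligned}\tag{1}
$$

The unit of time is chosen so that the damping constant is $1$. The pipeline of Ref. [1] has $\alpha=\beta=1/c$, and its general pairing $(u,v)$ has $\alpha=(u+v)/c$ and $\beta=(v-u)/c$. We allow any $\alpha,\beta>0$ and write

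$$\theta=\alpha+\beta,\qquad t_0=\theta D,$$

so that $t_0$ is the round trip. The target $y$ may depend on time. The inputs $x$ are fixed, except in Theorem 2(b).

The blocks are

$$f(W,h)=Ah+U\psi(Vh,b),\qquad W=(A,U,V,b).\tag{2}$$

The matrix $A$ ranges over a linear space that contains the identity, so a single trainable gain on the skip connection is enough. We call $A$ *full* if it ranges over all $d\times d$ matrices. The functions $\psi$ and $\ell$ are $C^2$, and $|\psi(z,b)|\le C(1+|z|)$ uniformly for bounded $b$. Examples are $\psi=\tanh(z+b)$ and the linear residual networks, $\psi=0$.

A *solution* is a triple of locally Lipschitz fields that satisfies the boundary conditions and, almost everywhere, the equations (1). By continuity, the integrated equations hold on every characteristic. A solution is *bounded* if it exists for all $t\ge0$ and $\sup_{\tau,t}|W|<\infty$. Below, $C$ denotes constants that may depend on the network, on $\alpha,\beta$, and on a bound $R$ for the weights and the data, but not on time.

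Fix a point $(\tau,t)$. Its activation passed the depth $\sigma\le\tau$ at the time $t_{\rm in}$, and its error will reach that depth at the time $t_{\rm out}$, where

$$t_{\rm in}=t-\alpha(\tau-\sigma),\qquad t_{\rm out}=t+\beta(\tau-\sigma).$$

The subscripts "in" and "out" denote evaluation on these two lines. Let $\Pi_{\rm in}(\sigma)$ and $\Pi_{\rm out}(\sigma)$ be the transition matrices of $dv/d\rho=Jv$ from depth $\sigma$ to depth $\tau$ along them. Variation of constants gives

$$\dot h(\tau,t)=\int_0^\tau\Pi_{\rm in}B_{\rm in}\dot W_{\rm in}\,d\sigma,\qquad \delta(\sigma,t_{\rm out})=\Pi_{\rm out}(\sigma)^T\delta(\tau,t).\tag{3}$$

For moving inputs, the first formula has the additional term $\Pi_{\rm in}(0)\dot x(t-\alpha\tau)$.

Suppose that the weights, the data and the time derivatives of the data are bounded by $R$. The linear growth of $f$ bounds $h$ for $t\ge\alpha\tau$, and hence bounds the transition matrices and their inverses. Equation (3) then bounds $\delta$ and $\dot W$ for $t\ge t_0$, and $\dot h$ for $t\ge2t_0$. Differentiating its second formula bounds $\dot\delta$ and $\ddot W$ for $t\ge3t_0$. These bounds depend neither on the initial activations and errors nor on $\alpha,\beta$.

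### B. The balance law

Define

$$a=\operatorname{tr}A,\qquad q=\tfrac12\big(|U|^2-|V|^2\big),\qquad p=\delta\cdot h,\qquad \Phi=\delta\cdot\dot h .$$

**Proposition 1.** *For every solution and every $\lambda\in C^1_c(0,D)$,*

$$\frac{d}{dt}\int_0^D\big(\lambda'a+\lambda q-\beta\lambda p\big)\,d\tau=-\theta\int_0^D\lambda\,\Phi\,d\tau .\tag{4}$$

*Proof.* The weight equation gives

$$\dot a=-p,\qquad U\cdot\dot U=-\delta\cdot U\psi,\qquad V\cdot\dot V=-\delta\cdot U(\partial_z\psi)Vh .$$

The last two identities say that $\delta\cdot(f-Jh)=-\dot q$. By the transport equations,

$$\partial_\tau p=(\beta\dot\delta-J^T\delta)\cdot h+\delta\cdot(f-\alpha\dot h)=\beta\dot p-\theta\Phi-\dot q .$$

Multiply by $\lambda$, integrate by parts and use $p=-\dot a$. ∎

### C. Mechanical interpretation

Rescaling the activations by $\exp\lambda(\tau)$ does not change the network if $U$ and $V$ are rescaled in opposite ways and $A$ is shifted by $\lambda'\mathbb I$. The gain is thus a connection, and $\int(\lambda'a+\lambda q)$ is the charge of the symmetry.

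The source in (4) vanishes when $\theta=0$. This is the case for synchronous training and for the acausal direct pairing of Ref. [1], but for no causal pairing. If $\theta>0$, bounded weights require $\Phi$ to have zero time average along the whole depth.

For slow motion, however, $-\Phi(\tau)$ is close to $\int_0^\tau|\dot W|^2d\sigma$, the power dissipated before the depth $\tau$. This suggests that nothing can move. The difficulty is that at arbitrary $c$ the motion need not be slow, and $\Phi$ has no sign.

## III. Bounded training freezes

### A. The main theorem

We call the target *analytic* if it extends to a bounded holomorphic function on a strip around the real time axis. Constants, trigonometric sums and bounded signals smoothed by a Gaussian are analytic.

**Theorem 1.** *Let the blocks be of the form (2), with $\psi$ and $\ell$ real analytic. Let the inputs be fixed and the target analytic. For all $\alpha,\beta>0$, every bounded solution of (1) satisfies*

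$$\lim_{T\to\infty}\frac1T\int_0^T\!\!\int_0^D|\dot W|^2\,d\tau\,dt=0 .\tag{5}$$

In particular, weights that are periodic in time are constant. For these blocks, the Hopf instability of Ref. [1] produces no limit cycle of any amplitude. A local counterpart is known for generic Hopf points on a line of equilibria [16].

For the rest of this section, fix a bounded solution and write

$$\langle u\rangle=\frac1T\int_T^{2T}u\,dt,\qquad\|u\|=\langle|u|^2\rangle^{1/2}.$$

The symbol $o(1)$ refers to $T\to\infty$ and is uniform in depth. A bounded time shift of a bounded function changes its mean and its norm by $o(1)$. We set

$$m(\sigma)=\|\dot W(\sigma,\cdot)\|,\qquad S(\tau)=\int_0^\tau m^2\,d\sigma .$$

### B. The source as an autocorrelation

**Lemma 1.** *For $0\le\tau\le D$,*

$$S(\tau)\le-\langle\Phi(\tau)\rangle+\theta\int_0^\tau(\tau-\sigma)\,m\,\|\ddot W\|\,d\sigma+C\int_0^\tau S\,d\sigma+o(1).\tag{6}$$

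*Proof.* By (1) and (3), $\dot W_{\rm out}=-(\Pi_{\rm out}B_{\rm out})^T\delta(\tau,t)$. Hence

$$\Phi(\tau,t)=-\int_0^\tau\dot W_{\rm out}\cdot\dot W_{\rm in}\,d\sigma+\int_0^\tau\delta(\tau,t)\cdot\big(\Pi_{\rm in}B_{\rm in}-\Pi_{\rm out}B_{\rm out}\big)\dot W_{\rm in}\,d\sigma .\tag{7}$$

The two times differ by $\theta(\tau-\sigma)$, so

$$\langle\dot W_{\rm out}\cdot\dot W_{\rm in}\rangle\ge m^2-\theta(\tau-\sigma)\,m\,\|\ddot W\|-o(1).$$

It remains to bound the mean of the second integral in (7). Put $H(\sigma)=\int_0^\sigma m$ and $\bar m=m+H$. Equation (3) and Minkowski's inequality give $\|\dot h(\sigma)\|\le CH(\sigma)+o(1)$. This is where the inputs must be fixed. It follows that $\|\dot B\|$ and $\|\dot J\|$ are at most $C\bar m+o(1)$ at each depth.

Duhamel's formula gives $|\Pi_{\rm in}-\Pi_{\rm out}|\le C\int_\sigma^\tau|J_{\rm in}-J_{\rm out}|\,d\rho$. Therefore

$$\|\Pi_{\rm in}B_{\rm in}-\Pi_{\rm out}B_{\rm out}\|\le C(\tau-\sigma)\bar m(\sigma)+C\int_\sigma^\tau(\tau-\rho)\bar m(\rho)\,d\rho+o(1).$$

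Use $|\delta|\le C$ and the Cauchy–Schwarz inequality, and exchange the integrals over $\sigma$ and $\rho$. The mean of the second integral in (7) is then at most

$$C\int_0^\tau(\tau-\sigma)\bar m^2\,d\sigma+o(1).$$

Finally, $\int_0^\tau(\tau-\sigma)m^2d\sigma=\int_0^\tau S$ and $H^2\le DS$, so this is at most $C\int_0^\tau S+o(1)$. ∎

The integrals in (6) involve only depths before $\tau$. The obstacle to Grönwall's lemma is the extra time derivative in $\ddot W$. Analyticity limits its cost to a logarithm, in the following form.

**Lemma 2.** *There is a constant $C$ such that, for every fixed integer $k\ge1$,*

$$\|\ddot W(\sigma)\|\le Ck\big(m(\sigma)+2^{-k}\big)+o(1).\tag{8}$$

*Proof.* Appendix A gives constants $C$ and $L$ such that, for every $j$, $|\partial_t^j\dot W|\le C\,j!\,L^j$ at all depths and all sufficiently large times. Let $s_*=1/(2L)$.

Bernstein's inequality [17] states that a polynomial $Q$ of degree at most $k$ satisfies $|Q'(0)|\le(k/s_*)\max_{|s|\le s_*}|Q(s)|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_k$ on $[-s_*,s_*]$, of total variation at most $k/s_*$, with $Q'(0)=\int Q\,d\mu_k$ for all such $Q$.

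Apply this to the Taylor polynomial of degree $k$ of $s\mapsto\dot W(\sigma,t+s)$. Its remainder on the interval is at most $C2^{-k}$. For large $t$ we obtain

$$\Big|\ddot W(\sigma,t)-\int\dot W(\sigma,t+s)\,d\mu_k(s)\Big|\le Ck2^{-k}.$$

Minkowski's inequality gives (8). ∎

### C. Proof of Theorem 1

Insert (8) into (6), and use $2m2^{-k}\le m^2+4^{-k}$. For each $k$,

$$S(\tau)\le-\langle\Phi(\tau)\rangle+C_*k\int_0^\tau S\,d\sigma+C_*k4^{-k}+o(1),\tag{9}$$

with $C_*$ independent of $k$.

The functions $S$, indexed by $T$, are uniformly Lipschitz and vanish at $0$. Every sequence $T\to\infty$ therefore has a subsequence along which they converge uniformly, to a limit $S_\infty$.

The integral on the left of (4) is bounded in time and $\theta>0$, so $\int\lambda\langle\Phi\rangle\,d\tau\to0$ for every test function $\lambda$. Integrate (9) against $\lambda\ge0$ and pass to the limit. Since $\lambda$ is arbitrary,

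$$S_\infty(\tau)\le C_*k\int_0^\tau S_\infty\,d\sigma+C_*k4^{-k}\qquad\text{for all }\tau\text{ and }k .$$

Suppose that $S_\infty=0$ on $[0,\tau_0]$, as is true for $\tau_0=0$. Grönwall's lemma gives, for $\tau\ge\tau_0$,

$$S_\infty(\tau)\le C_*k4^{-k}\exp\big[C_*k(\tau-\tau_0)\big].$$

If $\tau-\tau_0\le1/C_*$, the right side tends to zero as $k\to\infty$. After finitely many such steps, $S_\infty=0$ on $[0,D]$. Hence $S(D)\to0$ as $T\to\infty$, and summing over dyadic time intervals gives (5). ∎

### D. A moving label

Let $\ell=\frac12\sum_i|Ph_i-y_i|^2$ be the squared error, with a fixed readout $P$ of full row rank. Let $v\ne0$ be a vector of labels supported on a single sample $i$ with $x_i\neq0$. We say that the target *keeps moving* if, for some such $v$ and some $T_1>0$,

$$\int_0^{T_1}\big(y(t+s)-y(t)\big)\big(y(t+s)-y(t)\big)^Tds\succeq vv^T\tag{10}$$

on a set of times $t$ of positive upper density.

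One example is $y_0+\varepsilon v\cos\omega t$, for any $\varepsilon,\omega>0$ and after rescaling $v$. Another is the smoothed label noise $y_0+\varepsilon\sum_{j\in\mathbb Z}\xi_j\exp[-(t-j)^2]$, where the $\xi_j$ are bounded, independent and identically distributed with positive definite covariance. It satisfies (10) almost surely, by the ergodic theorem.

**Corollary 1.** *Assume the hypotheses of Theorem 1, with the squared error and with $A$ full. If the target keeps moving, then (1) has no bounded solution, for any $\alpha,\beta>0$.*

*Proof.* Suppose there is one, and let $r=Ph(D,\cdot)-y$. Follow the error that leaves the output at the time $t$. By (3),

$$-\dot A(\sigma,t_{\rm out})=M(\sigma,t)\,r(t),\qquad M(\sigma,t)\,r:=\sum_j\big(\Pi_{{\rm out},j}^TP^Tr_j\big)\,h_j(\sigma,t_{\rm out})^T .$$

Since $|h_i-x_i|\le C\sigma$ and the transition matrices have bounded inverses, there are $\sigma_0,\kappa>0$ with $|M(\sigma,t)v|\ge\kappa$ for $\sigma\le\sigma_0$ and large $t$.

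Theorem 1 gives $\int_0^D\|Mr\|^2d\sigma\to0$. By (3) and Duhamel's formula, it also gives $\|\dot h\|\to0$ and $\|\dot M\|\to0$, uniformly in depth. Let the subscript $s$ denote a time shift by $s$. Then

$$M(y_s-y)=Mr-M_sr_s+(M_s-M)r_s+MP\big(h_s(D)-h(D)\big),$$

and consequently

$$\int_0^{\sigma_0}\!\!\int_0^{T_1}\|M(y_s-y)\|^2\,ds\,d\sigma\to0 .$$

But whenever (10) holds, $\int_0^{T_1}|M(y_s-y)|^2ds\ge|Mv|^2\ge\kappa^2$. These times have positive upper density, which is a contradiction. ∎

The corollary is false for synchronous training, $\alpha=\beta=0$. Take one sample with $x\ne0$, a scalar output $F(W)$, and start at a point $W^*$ with $F(W^*)=y_0$. The equation is $\dot W=(y-F)\nabla F$, so the weights stay on the integral curve of $\nabla F$ through $W^*$. Along this curve $F$ increases with nonzero derivative. If $|y-y_0|\le\varepsilon$ and $\varepsilon$ is small, the arc $|F-y_0|\le\varepsilon$ is invariant.

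For a small oscillation of the label, this network therefore stays within $O(\varepsilon)$ of $W^*$ forever when $c=\infty$, and has no bounded solution when $c<\infty$.

## IV. Rates from a virial identity

The forward equation gives $(\partial_\tau+\alpha\partial_t)\dot h=J\dot h+B\dot W$. The backward equation can be written as $(\partial_\tau+\alpha\partial_t)\delta=\theta\dot\delta-J^T\delta$. Since $\delta$ is Lipschitz, the product rule applies in the sense of distributions:

$$(\partial_\tau+\alpha\partial_t)\Phi=\theta\,\dot\delta\cdot\dot h-|\dot W|^2 .$$

Integrate against $w\in C_c^2(0,D)$ and use (4) with $\lambda=w'$. The result is

$$
\begin{aligned}
\frac{d\Lambda_w}{dt}&=-\int_0^Dw\big(|\dot W|^2-\theta\,\dot\delta\cdot\dot h\big)\,d\tau,\\
\Lambda_w&=\frac1\theta\int_0^D(w''a+w'q-\beta w'p)\,d\tau+\alpha\int_0^Dw\,\Phi\,d\tau .
\end{aligned}\tag{11}
$$

**Theorem 2.** *Let the blocks be of the form (2). Consider a solution on $[0,T]$, with $T\ge 3t_0$, whose weights, data and time derivatives of the data are bounded by $R$.*

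*(a) Let $A$ be full, and let the inputs be fixed and linearly independent. For every $\nu>0$ there is $C_\nu$, independent of $T$ and of the solution, such that*

$$\int_{3t_0}^T|e|^2dt\le C_\nu+\nu\int_0^T|\dot y|^2dt .\tag{12}$$

*(b) Let the inputs be arbitrary and possibly moving, and let $\theta\le1$. For every nonnegative $w\in C_c^2(0,D)$ there is $C$, independent of $T,\alpha,\beta$ and of the solution, such that*

$$\int_{3t_0}^T\!\int_0^Dw|\dot W|^2\,d\tau\,dt\le C\big(\theta T+\theta^{-1}\big).$$

*Proof.* The bounds of Sec. II A give $|\dot\delta\cdot\dot h|\le C$ and, for $\theta\le1$, $|\Lambda_w|\le C/\theta$. Integrating (11) proves (b).

For (a), let $\|\cdot\|_2$ be the norm of $L^2(3t_0,T)$. Put $E=\|e\|_2$ and $Y^2=\int_0^T|\dot y|^2dt$. The time shifts in (3) change the norms of bounded functions by at most a constant. Equation (3) and its time derivative therefore give

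$$\|\dot W(\tau)\|_2\le C(E+1),\qquad\|\dot h(\tau)\|_2\le C\tau(E+1),\qquad\|\dot\delta(\tau)\|_2\le C(E+Y+1).$$

For $\tau$ below some $\sigma_0>0$, the vectors $h_i=x_i+O(\tau)$ are uniformly linearly independent. Hence $|\dot A|=|\sum_i\delta_ih_i^T|\ge|\delta|/C$, and $\|\dot W(\tau)\|_2^2\ge E^2/C-C$.

Choose $w\ge0$ of integral one, supported in $(0,s)$ with $s\le\sigma_0$. Integrating (11) gives

$$E^2\le C_s+Cs\,(E^2+Y^2),$$

where only $C_s$ depends on $s$. Taking $Cs\le\frac12\min(1,\nu)$ proves (12). ∎

*Constant target.* Under the hypotheses of (a), a bounded solution has $e\in L^2$. Since $e$ is Lipschitz, $e(t)\to0$. This holds at every $c$, including speeds at which some minima are linearly unstable.

*Escape time.* Under the hypotheses of (a), take the squared error and $y=y_0+\varepsilon z(t)$. Here $z$ is Lipschitz, periodic and nonconstant, and $0<\varepsilon\le1$. Fix a shift $s>0$ with $z_s\ne z$. The identity $y=Ph(D)-r$ and the estimates above give

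$$\int_{3t_0}^{T-s}|y_s-y|^2dt\le C(E^2+1).$$

The left side is at least $\varepsilon^2T/C-C$, while $Y^2\le C\varepsilon^2T$. Equation (12) with small $\nu$ then yields $T\le C/\varepsilon^2$. No solution stays in the ball of radius $R$ for longer.

*Moving inputs.* By (b), a solution that stays in a given ball forever has a mean-square update of order at most $1/c$ in the interior of the network.

## V. Finite depth

### A. The balance law of the pipeline

Now $t$ counts steps and $\eta$ is the learning rate. With $\varphi=h+\Delta\tau f$ and $h_0=x$, the pipeline of Ref. [1] is

$$
\begin{aligned}
h_k[t+1]&=\varphi, & \delta_{k-1}[t+1]&=\varphi_h^T\delta_k[t],\\
W_k[t+1]&=W_k[t]-\eta g_k[t], & g_k[t]&=\varphi_W^T\delta_k[t].
\end{aligned}\tag{13}
$$

Here $\varphi$ and its derivatives are evaluated at $(W_k[t],h_{k-1}[t])$, and $\delta_N[t+1]=\nabla_h\ell(h_N[t],y[t])$.

Absorb the identity into $A$ by a translation. Let $W^{\rm w}=(A,U)$ be the weights that write to the output of a layer, and $W^{\rm r}=(A,V)$ those that read its input. Then $\varphi_WW^{\rm w}=\varphi$ and $\varphi_WW^{\rm r}=\varphi_hh$. The same identities hold for linear layers $\varphi=Wh$ of any widths, with $W^{\rm w}=W^{\rm r}=W$.

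For the charge $Q_k[t]=|W_k^{\rm w}[t+1]|^2-|W_{k+1}^{\rm r}[t]|^2$, they give exactly

$$Q_k[t]-Q_k[t-1]=-2\eta\,\delta_k[t]\cdot\big(h_k[t+1]-h_k[t-1]\big)+\eta^2\big(|g_k^{\rm w}[t]|^2-|g_{k+1}^{\rm r}[t-1]|^2\big).\tag{14}$$

The last term has no counterpart in the continuum, and it can compensate the source. We compute what this compensation requires.

Let the weights and the target be bounded, and let $G[t]$ be the largest $|g_j[s]|$ with $|s-t|\le2N$. The activation $h_k[t+1]$ is a function of the weights $W_j[t-k+j]$, $j\le k$. The error $\delta_k[t]$ reaches layer $j$ at step $t+k-j$. All Jacobians involved are evaluated at weights within $O(\eta G)$ of $W[t]$. Taylor's theorem thus gives the discrete form of (7):

$$
\begin{aligned}
&\delta_k[t]\cdot\big(h_k[t+1]-h_k[t-1]\big)\\
&\quad=-\eta\sum_{j\le k}g_j[t+k-j]\cdot\big(g_j[t-k+j-1]+g_j[t-k+j-2]\big)+O(\eta^2|\delta_k|G^2).
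\end{aligned}
$$

In this section $\langle\cdot\rangle$ is a Banach limit, that is, a positive, normalized, shift-invariant mean on bounded sequences. Put

$$C_j(u)=\langle g_j[t+u]\cdot g_j[t]\rangle,\qquad E_j=C_j(0),\qquad S_k=\sum_{j\le k}E_j .$$

The left side of (14) has mean zero, so

$$\langle|g^{\rm r}_{k+1}|^2\rangle=\langle|g_k^{\rm w}|^2\rangle+2\sum_{i=0}^{k-1}\big[C_{k-i}(2i+1)+C_{k-i}(2i+2)\big]+O\big(\eta\langle|\delta_k|G^2\rangle\big).\tag{15}$$

Suppose that the target changes by $O(\eta)$ per step. Then so does $g_j$, and $C_j(u)=E_j+O(\eta)$. With constants that depend on $N$ and $R$, we obtain

$$S_{k+1}\ge5S_k-O(\eta).$$

For linear layers, (15) becomes $E_{k+1}=E_k+4S_k+O(\eta)$. Up to $O(\eta)$, the mean-square gradients are then proportional to $1,5,29,169,\dots$, with limiting ratio $3+2\sqrt2$. In synchronous training the sum in (15) is absent, and they are all equal.

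### B. Exponentially small learning rates

Consider a linear network of any widths with one input, $|x|=1$, the scalar output $F=W_N\cdots W_1x$ and the squared error. Its kernel is $K=\sum_k\mathcal N_k$, where $\mathcal N_k=|\nabla_{W_k}F|^2$. Write $e=\delta_N$.

For $0<\omega_0\le1/11$, put $\chi=108\,\omega_0^2<1$, and let $\Gamma$ be the larger root of

$$\Gamma^2-(6-\chi)\Gamma+1-\chi=0 .$$

Then $\Gamma\ge5$, and $\Gamma\to3+2\sqrt2$ as $\omega_0\to0$.

**Theorem 3.** *For every such network and all $\eta,R,\omega_0$ there is $r_0>0$ with the following property. Let $y[t]=1+\varepsilon\cos\omega t$, with $0<\varepsilon\le r_0$ and $0<\omega\le\omega_0$. If a trajectory of (13) satisfies $|W|\le R$, $|e|\le r_0$ and $\eta K\le\omega_0$ for all large $t$, then*

$$\eta\le2\,\omega_0\,\Gamma^{-(N-1)/2}.\tag{16}$$

*Proof.* Here $o(1)$ refers to $r_0\to0$, uniformly in $\varepsilon$, $\omega$ and the trajectory. Let $\Delta$ be the forward difference in $t$. Let $\mu[t]$ be the largest $|e[s]|$ with $|s-t|\le5N$, so that $\mu\le r_0$ and $\langle\mu^2\rangle\le C\langle e^2\rangle$.

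*Linearization.* The weights change by $O(\mu)$ per step. Hence $F=1+o(1)$ and

$$
\begin{aligned}
g_j[t]&=e[t-N+j]\,\nabla_{W_j}F+O(\mu^2),\\
\Delta e[t]&=-\eta\sum_k\mathcal N_k\,e[t-2(N-k+1)]-\Delta y[t-1]+O(\mu^2),
\end{aligned}\tag{17}
$$

with coefficients evaluated at $W[t]$. Euler's identity gives $\mathcal N_j\ge F^2/R^2$. Thus $E_j=(1+o(1))\langle\mathcal N_je^2\rangle$ is comparable to $\langle e^2\rangle$. This mean is positive, since otherwise (17) would give $\langle(\Delta y)^2\rangle=0$.

*The error is slow.* Fix $j$, write $\|u\|^2=\langle\mathcal N_ju^2\rangle$, and let $\nu=\|\Delta e\|/\|e\|$. Each $\mathcal N_k$ changes by $o(1)$ per step, so time shifts can be moved past it at relative cost $o(1)$. In particular $\nu\le2+o(1)$. For any bounded sequence $u$,

$$
\begin{aligned}
\|\Delta u\|^2&\le\|u\|\,\|\Delta^2u\|+o(1)\|u\|^2,\\
\Big\|\eta\sum_k\mathcal N_k\,u[\,\cdot-2(N-k+1)]\Big\|&\le(\omega_0+o(1))\|u\| .
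\end{aligned}\tag{18}
$$

The first inequality is summation by parts. The second follows from the Cauchy–Schwarz inequality in $k$ and from $\eta K\le\omega_0$.

Since $\Delta^3y$ is a shift of $-4\sin^2(\omega/2)\,\Delta y$, the first inequality gives $\|\Delta^2y\|\le(\omega_0+o(1))\|\Delta y\|$. The second, applied to (17) and to its difference, gives

$$\|\Delta y\|\le(\nu+\omega_0+o(1))\|e\|,\qquad\|\Delta^2e\|\le\omega_0\|\Delta e\|+\|\Delta^2y\|+o(1)\|e\| .$$

Now apply the first inequality to $e$. We find $\nu^2\le2\omega_0\nu+\omega_0^2+o(1)$, so that $\nu\le(1+\sqrt2)\omega_0+o(1)$.

*Geometric growth.* For lags $u\le2N$, the triangle inequality gives $\|e[\cdot+u]-e\|\le(u\nu+o(1))\|e\|$. Therefore

$$C_j(u)\ge\big(1-\tfrac12u^2\nu^2-o(1)\big)E_j .$$

The remainder in (15) is $o(1)\langle e^2\rangle$. Because $(1+\sqrt2)^2<6$, all the $o(1)$ terms can be absorbed when $r_0$ is small, and

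$$E_{k+1}\ge E_k+\sum_{i=0}^{k-1}\big[4-6\omega_0^2(8i^2+12i+5)\big]E_{k-i}.$$

Suppose that $E_{j+1}\ge4E_j$ for all $j<k$. Since $\sum_{i\ge0}(8i^2+12i+5)4^{-i}=484/27<18$, it follows that

$$E_{k+1}\ge(1-\chi)E_k+4S_k\ge4E_k .$$

By induction this holds for every $k<N$. Its first inequality reads $S_{k+1}\ge(6-\chi)S_k-(1-\chi)S_{k-1}$, with $S_0=0$. A second induction gives $S_{k+1}\ge\Gamma S_k$, and hence $E_k\le\Gamma^{k-N}S_N$.

*The early layers cannot all have small kernels.* Let $u_k=(W_N\cdots W_{k+1})^T$ and $v_k=W_k\cdots W_1x$. Then $\mathcal N_k=|u_k|^2|v_{k-1}|^2$ and $u_k\cdot v_k=F$, so $\prod_k\mathcal N_k\ge F^{2(N-1)}$.

The numbers $c_k=\Gamma^{(N+1)/2-k}$ have product one. The inequality of arithmetic and geometric means gives $\sum_kc_k\mathcal N_k\ge(1-o(1))N$. Multiply by $e^2$ and take the mean:

$$(1-o(1))N\langle e^2\rangle\le\sum_kc_kE_k\le N\,\Gamma^{-(N-1)/2}S_N .$$

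Finally $S_N\le(1+o(1))(\omega_0/\eta)\langle e^2\rangle$, which gives (16) for small $r_0$. ∎

At a minimum with $\mathcal N_k=1$, the linear bound of Ref. [1] admits $\eta<\pi/(4N^2)$. For $N=20$ this is about $2\times10^{-3}$, whereas (16) with $\omega_0=1/11$ requires $\eta<5\times10^{-8}$.

## VI. Conclusion

For blocks with a trainable linear term, a finite signal speed turns the conservation of the rescaling charge into a balance law. With fixed inputs and under our analyticity assumptions, its source can average to zero only if the weights freeze in the mean. For the squared error and a full linear term, one moving label then excludes bounded training at every finite speed. The bound $\pi/2$ of Ref. [1] remains valid for the linearization with fixed data, but it does not make training robust to small changes of the data that persist.

The results have limits. Corollary 1 concerns the weights, and we do not prove that the loss diverges. Theorem 1 is a statement about time averages and allows motion at a set of times of density zero. Theorem 3 is a necessary condition, and does not say which of its three bounds fails first. We do not treat momentum, weight decay, weight stashing, or noise that decorrelates within a single step. Blocks without a trainable linear term, such as those in the numerical tests of Ref. [1], are also outside the theorems.

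The last case seems the most interesting open question. The identity (7) holds for any block, but without the symmetry there is no charge that forces its mean to vanish. It would also be useful to know the least weight decay that restores bounded solutions at a given signal speed.

## Appendix A: Analyticity in training time

Under the hypotheses of Theorem 1, we show that a bounded solution satisfies

$$|\partial_t^j\dot W(\tau,t)|\le C\,j!\,L^j\qquad\text{for all }j\ge0\text{ and }t\ge(j+2)t_0 .\tag{A1}$$

Let $Z(t)$ be the history of $(W,y)$ over $[t-t_0,t]$. We regard it as an element of a space of continuous functions with the maximum norm. Integration along the characteristics expresses $h$ and $\delta$ at time $t$ through this history. Hence

$$\dot W(\cdot,t)=\mathcal F(Z(t)),\qquad t\ge t_0,$$

where $\mathcal F$ takes values in the continuous functions on $[0,D]$ and does not depend on $t$.

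For real histories of norm at most $R$, the arguments of $f$ and $\nabla_h\ell$ lie in a compact set. Both functions extend holomorphically to a complex neighborhood of this set. By Grönwall's lemma, the solutions along the characteristics stay in that neighborhood when the history receives a complex perturbation of size less than some $\varrho>0$. They depend holomorphically on the perturbation. Thus $\mathcal F$ is holomorphic on the complex $\varrho$-neighborhood of the real ball, and bounded there by some $M_0\ge1$. Cauchy's estimate on polydiscs gives

$$\|D^j\mathcal F\|\le M_0(j/\varrho)^j\le M_0\,j!\,(3/\varrho)^j$$

on the real ball. Since the target is analytic, we may also assume $|y^{(j+1)}|\le M_0\,j!\,\varrho^{-j}$.

Each round trip adds one derivative, so $Z$ is $C^j$ for $t\ge(j+1)t_0$. Let $z_j$ be the supremum of $\|Z^{(j)}\|/j!$ over these times. We compare it with the coefficients of the solution $\zeta(s)=\sum_{j\ge1}\zeta_js^j$ of

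$$\zeta'=\frac{M_0}{1-3\zeta/\varrho},\qquad\zeta(0)=0 .$$

These coefficients are nonnegative, and $z_1\le M_0=\zeta_1$.

Suppose that $z_i\le\zeta_i$ for $i\le j$. By the Faà di Bruno formula, for $t\ge(j+1)t_0$ the quantity $|\partial_t^j\dot W|/j!$ is at most the coefficient of $s^j$ in $M_0\sum_i(3\zeta/\varrho)^i$. This coefficient equals $(j+1)\zeta_{j+1}$. It is at least $M_0\varrho^{-j}$, so it also bounds $|y^{(j+1)}|/j!$. Hence $z_{j+1}\le\zeta_{j+1}$.

The function $\zeta(s)=(\varrho/3)\big(1-\sqrt{1-6M_0s/\varrho}\big)$ is analytic near $0$. Therefore $(j+1)\zeta_{j+1}\le CL^j$, which proves (A1). ∎
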